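# Minibatch stochastic centroid-projection algorithms with near-optimal rates for convex inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of possibly infinitely many nonsmooth convex inequalities in $\mathbb R^n$. In each round, $N$ randomly drawn constraints are linearized at a common point. Under bounded subgradients and linear regularity, with condition number $\kappa$, Necoara and Nedić proved that $O((\kappa/N+L\kappa)\log(1/\varepsilon))$ rounds give relative accuracy $\varepsilon$. Here $L\le1$ measures the alignment of the constraints. Under the same assumptions and with the same oracle, we give a method that needs no problem constant and whose expected number of rounds is
$$O\left(\left(\frac{\sqrt{\kappa\min\{n,\kappa\}}}{N}+\min\{n,\kappa_G\}\right)\log\frac{N\kappa}{\varepsilon}\right).$$
The number $\kappa_G\le\kappa$ is the condition number of the mean violation, and $\kappa_G\le L\kappa$ for problems posed on the whole space. For $\kappa\gg n$, the dependence on $\kappa$ drops to a square root, and minibatching gives a linear speedup even when $L=1$. We show that the bound is optimal up to its logarithmic factor. We also prove that the basic version of the method converges superlinearly with probability one.

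## I. Introduction

Convex feasibility problems with too many constraints to inspect at once arise in robust control, signal recovery and learning. A common approach samples a few constraints and projects onto them, or onto their linearizations [2], [3], [4]. Since the sampled constraints can be evaluated in parallel, it is natural to ask how many rounds are needed with $N$ evaluations per round.

Necoara and Nedić [1, Theorem 5] analyzed averages of $N$ Polyak steps with an extrapolated stepsize. For independent samples and the best stepsize, they proved
$$\mathsf E\,\mathrm{dist}^2(x_k,X^*)\le\Big(1-\frac1{\mathcal L_N\kappa}\Big)^k\mathrm{dist}^2(x_0,X^*),\qquad \mathcal L_N=\frac1N+\Big(1-\frac1N\Big)L.\tag{1}$$
The time constant $\mathcal L_N\kappa$ is within a factor two of $\kappa/N+L\kappa$. It is linear in $\kappa$, and it does not improve with $N$ when $L=1$.

*Contributions.* We keep the assumptions and the oracle behind (1), and replace the time constant by a universal multiple of
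$$\tau=\min\{\tau_1,\tau_2\},\qquad \tau_1=\frac{\sqrt{\kappa\min\{n,\kappa\}}}{N}+\min\{n,\kappa_G\},\qquad \tau_2=\frac\kappa N+L\kappa.\tag{2}$$
Theorem 1 gives linear convergence in mean square at this rate. Theorem 2 shows that almost every trajectory converges faster than any geometric sequence. Theorem 3 removes all tuning parameters. Theorem 4 shows that every method needs $\Omega(\tau_1)$ rounds in the worst case.

These results count oracle rounds. Our method stores its cuts and samples from a truncated Gaussian, so a round costs much more arithmetic than in [1]. The numerical constants are large and have not been optimized.

*Content.* Section II gives the setting and two preliminary lemmas. Section III presents and analyzes the method and compares it with earlier work. Section IV contains the adaptive variant and the lower bound.

*Notation.* Norms are Euclidean, $B(z,\rho)$ is a closed ball, $\Pi_K$ is the projection onto $K$, and $t^+=\max\{t,0\}$. We often use
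$$1-e^{-u}\ge\frac u{1+u}\quad(u\ge0),\qquad 1-(1-q)^N\ge\frac{Nq}{1+Nq}\quad(0\le q\le1).\tag{3}$$

## II. Setting, assumptions and preliminary results

We seek a point of
$$X^*=\{x\in Y: g_\omega(x)\le0\ \text{for all }\omega\in\Omega\}.$$
Indices are drawn independently from a distribution $\pi$ on $\Omega$. At $x\in Y$, the oracle returns $g_\omega^+(x)$ and a vector $d_\omega(x)$. This vector is a subgradient of $g_\omega$ at $x$ if $g_\omega(x)>0$, and is zero otherwise. Both outputs are jointly measurable in $(\omega,x)$. A *round* consists of $N$ such calls, with fresh indices, at one point. Put
$$D(x)=\mathrm{dist}(x,X^*),\qquad G(x)=\mathsf E\,g_\omega^+(x).$$

**Assumption 1.** The set $Y\subseteq\mathbb R^n$ is closed and convex, each $g_\omega$ is convex and subdifferentiable on $Y$, and $X^*\neq\emptyset$.

**Assumption 2.** $\|d_\omega(x)\|\le M_g$ for all $x\in Y$ and $\omega\in\Omega$.

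**Assumption 3** (linear regularity). $D(x)^2\le c\,G(x)^2$ for all $x\in Y$.

We exclude the trivial case $X^*=Y$ and take $Y$ to have nonempty interior. If its interior is empty, one takes volumes and Gaussians in the affine hull of $Y$ and reads $n$ as its dimension.

For a violated constraint, define the depth $r_\omega(x)=g_\omega^+(x)/\|d_\omega(x)\|$ and the normal $a_\omega(x)=d_\omega(x)/\|d_\omega(x)\|$. Both are zero for a satisfied constraint. The *cut* at $x$, relaxed by $\eta\ge0$, is
$$H^\eta_\omega(x)=\{y: r_\omega(x)+\langle a_\omega(x),y-x\rangle\le\eta\}.$$
Convexity gives $X^*\subseteq H^0_\omega(x)$. The parameters in (1) and (2) are
$$\kappa=cM_g^2,\qquad \kappa_G=c\sup_{x\in Y}\|\mathsf E\,d_\omega(x)\|^2,\qquad L=\sup_{x\in Y\setminus X^*}\frac{\|\mathsf E[r_\omega(x)a_\omega(x)]\|^2}{\mathsf E\,r_\omega(x)^2}.$$
We also put $\theta=1/(2\sqrt\kappa)$.

**Lemma 1.** *Let Assumptions 1–3 hold. For $x\in Y\setminus X^*$,*
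$$\frac{g^+_\omega(x)}{M_g}\le r_\omega(x)\le D(x),\qquad \mathsf E\,r_\omega(x)\ge\frac{D(x)}{\sqrt\kappa},\qquad \mathsf P\{g_\omega^+(x)\ge\theta M_gD(x)\}\ge\theta.$$
*Moreover, $\kappa_G$ and $L\kappa$ lie in $[1,\kappa]$, so $1+\sqrt\kappa/N\le\tau\le2\kappa$. If $Y=\mathbb R^n$, then $\kappa_G\le L\kappa$.*

*Proof.* Let $x^*=\Pi_{X^*}[x]$ and drop the arguments. Validity of the cut gives $r\le\langle a,x-x^*\rangle\le D$. Assumption 3 reads $G\ge2\theta M_gD$. This yields the bound on $\mathsf E r$. The probability bound follows from
$$G\le\theta M_gD+M_gD\,\mathsf P\{g^+\ge\theta M_gD\}.$$

Jensen's inequality gives $\kappa_G\le\kappa$ and $L\le1$. From $D/\sqrt c\le G\le\langle\mathsf E d,x-x^*\rangle$ we get $\kappa_G\ge1$. Next,
$$\mathsf E r^2\le\langle\mathsf E[ra],x-x^*\rangle\le D\sqrt{L\,\mathsf Er^2}.$$
Hence $D^2/\kappa\le\mathsf Er^2\le LD^2$. This proves $L\kappa\ge1$, and also $G\le M_g\sqrt L\,D$ on $Y$. If $Y=\mathbb R^n$, then for every unit vector $v$ and $t>0$,
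$$t\langle\mathsf Ed_\omega(x),v\rangle\le G(x+tv)\le M_g\sqrt L\,(D(x)+t).$$
Letting $t\to\infty$ gives $\kappa_G\le L\kappa$. ∎

A *truncated Gaussian of scale $\sigma$* is a law $\mathcal N(z,\sigma^2I)$ conditioned on a compact convex set of positive volume. We use three classical facts:

- Its covariance is at most $\sigma^2I$ [8].
- Its one-dimensional marginals are log-concave [8].
- A real random variable with a log-concave density and unit variance exceeds its mean with probability at least $1/e$, and its density is at most $1$ [9, Section 5].

**Lemma 2.** *Let $\mu$ be a truncated Gaussian of scale $\sigma$, with centroid $\bar y$ and covariance $\Sigma$.*

*(a) If $\mu(A)>0$ and $\bar y_A$ is the centroid of $\mu$ conditioned on $A$, then $\mu(A)\le\exp(-\|\bar y_A-\bar y\|^2/2\sigma^2)$. In particular, a halfspace at distance $\delta$ from $\bar y$ has mass at most $\exp(-\delta^2/2\sigma^2)$.*

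*(b) For $a\neq0$, we have $\mu\{y:\langle a,y-\bar y\rangle\le\frac1{16}\sqrt{a^\top\Sigma a}\}\le e^{-1/3}$.*

*Proof.* Exponential tilts of $\mu$ are truncated Gaussians of scale $\sigma$. The Hessian of $v\mapsto\log\int e^{\langle v,y-\bar y\rangle}d\mu$ is therefore at most $\sigma^2I$. Together with Jensen's inequality, this gives
$$\mu(A)\,e^{\langle v,\bar y_A-\bar y\rangle}\le\int e^{\langle v,y-\bar y\rangle}d\mu\le e^{\sigma^2\|v\|^2/2}.$$
Taking $v=(\bar y_A-\bar y)/\sigma^2$ proves (a). The mass in (b) is at most $1-1/e+1/16<e^{-1/3}$. ∎

Call a point $x$ of the support *central* for $\mu$ if
$$(x-\bar y)^\top\Sigma^{-1}(x-\bar y)\le1/256.$$
A central point satisfies $\|x-\bar y\|\le\sigma/16$. By Markov's inequality, the average of $1024n$ independent draws from $\mu$ is central with probability at least $3/4$. We only need probability $1/2$, which leaves room for approximate random-walk sampling [9], [10].

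## III. Minibatch stochastic centroid-projection method

The method keeps an anchor $z_j$ and a guess $\rho_j$ for its distance to $X^*$. At any time, $K^\eta$ denotes the intersection of $Y$ with all stored cuts, each relaxed by $\eta$. We write $K=K^0$.

> **Algorithm M-SCP**
>
> Choose $z_0\in Y$, $\rho_0>0$ and an integer $T\ge1$. Start with no cuts.
>
> In stage $j=0,1,\dots$, put $\eta_j=4^{-j}\rho_0$ and $B_j=B(z_j,\rho_j)$. For $t=1,\dots,T$:
>
> 1. If $t=1$, let $x=z_j$. Otherwise, let $\mu$ be $\mathcal N(z_j,\rho_j^2I/n)$ conditioned on $K^{\eta_j}\cap B_j$. Pick $x$ in this set so that, given the past, it is central for $\mu$ with probability at least $1/2$.
> 2. Draw $\omega^1,\dots,\omega^N$ and store their cuts at $x$.
> 3. If $\mathrm{dist}(z_j,K)>\rho_j/2$, leave the loop.
>
> Set $z_{j+1}=\Pi_K[z_j]$, $\Delta_j=\|z_{j+1}-z_j\|$, and
> $$\rho_{j+1}=\begin{cases}4\Delta_j&\text{if }\Delta_j>\rho_j/2\quad\text{(expanding stage)},\\ \rho_j/2&\text{otherwise}\quad\text{(shrinking stage)}.\end{cases}$$

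While a stage is running, $K$ has a point within distance $\rho_j/2$ of $z_j$. The set $K^{\eta_j}\cap B_j$ contains a neighborhood of that point in $Y$, so $\mu$ is well defined.

Let $K_j$ and $K_j^\eta$ be the sets at the start of stage $j$, and let $\mathcal F_j$ be the history up to that time. Note that $z_j\in K_j$. Put $D_j=D(z_j)$, assume $D_0>0$, and define
$$\lambda=\max\{\rho_0/D_0,\ D_0/\rho_0\}.$$
Since $X^*\subseteq K$, the projection inequality gives
$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-\Delta_j^2\qquad\text{for all }y\in X^*.\tag{4}$$
Combining this with the update of $\rho_j$, we obtain
$$D_{j+1}^2\le D_j^2-\Delta_j^2,\quad \|z_j-z_0\|\le2D_0,\quad \rho_j\le4\lambda\rho_0,\quad \eta_j\le2^{-j}\rho_j.\tag{5}$$

### A. Convergence analysis

Assumptions 1–3 are in force from now on. The main step is a descent relation for Gaussian mass. Linear regularity forces violations to be frequent or deep. Lemma 2(b) exploits the first possibility, and Lemma 2(a) exploits the second.

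**Lemma 3.** *Let $\mu$ be a truncated Gaussian of scale $\sigma$ supported in $Y$, and let $x$ be central for $\mu$. Suppose that $\sigma\le D(x)/\sqrt n$ and $0<\eta\le D(x)/(4\sqrt\kappa)$. Then*
$$w=\mu\Big(\bigcap_{i=1}^NH^\eta_{\omega^i}(x)\Big)^{1/n}\qquad\text{satisfies}\qquad \mathsf E\,w\le1-\frac1{96\tau}.$$

*Proof.* Rescale lengths and constraint values by the same factor so that $D(x)=1$. Then $\sigma^2\le1/n$. Write $r_i,a_i,d_i,g_i^+$ for the data of the $i$-th sample, and define
$$\Gamma_i=-\frac1n\log\mu\Big(\bigcap_{l\le i}H^\eta_{\omega^l}(x)\Big)\in[0,\infty].$$
This sequence is nondecreasing, $\Gamma_0=0$, and $w=e^{-\Gamma_N}$. We prove the claimed bound for each of $\tau_1$ and $\tau_2$.

*Step 1: the first significant cut.* Let $q=\mathsf P\{r_1>\eta\}$. Lemma 1 gives $\mathsf E(r_1-\eta)^+\ge3/(4\sqrt\kappa)$, so $q>0$.

Suppose that some sample has $r_i>\eta$. Take the first one and put $s=r_i-\eta\in(0,1]$. Its relaxed cut excludes the central point $x$, so Lemma 2(b) gives $\Gamma_N\ge1/(3n)$. If $s>1/\sqrt n$, the cut lies at distance at least $15s/16$ from the centroid. Lemma 2(a) then gives $\Gamma_N\ge s^2/3\ge s/(3\sqrt n)$. In both cases,
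$$\Gamma_N\ge\gamma:=\max\Big\{\frac1{3n},\frac s{3\sqrt n}\Big\}.$$
Put $\gamma=0$ if no such sample exists. Given that it exists, its depth has the law of $r_1$ conditioned on $r_1>\eta$. By (3),
$$\mathsf E\gamma\ge\frac{Nq}{1+Nq}\max\Big\{\frac1{3n},\frac1{4q\sqrt{n\kappa}}\Big\}\ge\frac1{3n+4\sqrt{n\kappa}/N}.$$
Since $\gamma\le1/3$, we have $1-w\ge3\gamma/4$. Therefore
$$\mathsf E(1-w)\ge\frac1{6\,(n+\sqrt{n\kappa}/N)}.$$
This proves the bound for $\tau_1$ when $n\le\kappa_G$, and for $\tau_2$ when $n\le L\kappa$.

*Step 2: inserting the cuts one at a time.* Let $\chi$ be either $\kappa_G$ or $L\kappa$, and suppose that $\chi<n$. Put $\beta=1/(32\chi)$.

On the event $\{\Gamma_{i-1}<\beta\}$, let $x+h_i$ be the centroid of $\mu$ conditioned on the first $i-1$ relaxed cuts. Lemma 2(a) and centrality give
$$\|h_i\|\le\sqrt{2\beta}+\frac1{16\sqrt n}\le\frac1{2\sqrt\chi}.\tag{6}$$
The distance from this centroid to the next relaxed cut is
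$$\delta_i=(r_i+\langle a_i,h_i\rangle-\eta)^+\le3/2.$$
If $\delta_i>0$, apply both parts of Lemma 2 to the conditioned measure. They give $\Gamma_i-\Gamma_{i-1}\ge\max\{1/(3n),\delta_i^2/2\}$. A maximum dominates the geometric mean, so for every value of $\delta_i$,
$$\Gamma_i-\Gamma_{i-1}\ge\gamma_i:=\max\Big\{\frac{\delta_i}{\sqrt{6n}},\frac{\delta_i^2}2\Big\},\qquad \gamma_i\le\frac98.\tag{7}$$

Let $\mathsf E_i$ denote expectation over $\omega^i$ given the earlier samples. The vector $h_i$ is fixed under this conditioning. We now find $\alpha$ with $\mathsf E_i\gamma_i\ge\alpha$.

If $\chi=\kappa_G$, we use $M_g\delta_i\ge\|d_i\|\delta_i\ge g_i^++\langle d_i,h_i\rangle-\eta M_g$. By (6),
$$\mathsf E_i\delta_i\ge\frac1{\sqrt\kappa}-\sqrt{\frac{\kappa_G}{\kappa}}\,\|h_i\|-\eta\ge\frac1{4\sqrt\kappa}.$$
By (7) and Jensen's inequality, we may take $\alpha=1/(32\sqrt{\kappa\min\{n,\kappa\}})$.

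If $\chi=L\kappa$, put $\bar r=(\mathsf Er_1^2)^{1/2}\ge1/\sqrt\kappa$. The definition of $L$ and (6) give
$$\mathsf E_i[r_i\delta_i]\ge\bar r^2-\sqrt L\,\bar r\,\|h_i\|-\eta\bar r\ge\frac{\bar r}{4\sqrt\kappa}.$$
Cauchy–Schwarz yields $\mathsf E_i\delta_i^2\ge1/(16\kappa)$, so we may take $\alpha=1/(32\kappa)$.

*Step 3: summing the gains.* Let $S$ be the sum of the $\gamma_i$ over those $i\le N$ with $\Gamma_{i-1}<\beta$. By (7), $S\le\Gamma_N$ and $S\le\beta+9/8\le2$. With $p=\mathsf P\{\Gamma_N\ge\beta\}$, we have $\mathsf ES\ge(1-p)N\alpha$. Hence
$$\mathsf E\min\{\Gamma_N,2\}\ge\max\{p\beta,(1-p)N\alpha\}\ge\Big(\frac1\beta+\frac1{N\alpha}\Big)^{-1}.$$
The right side equals $1/(32\tau_1)$ for $\chi=\kappa_G$, and $1/(32\tau_2)$ for $\chi=L\kappa$. Finally, (3) gives $1-w\ge\frac13\min\{\Gamma_N,2\}$. ∎

We next bound the total loss of mass over all stages. Let $\mu_j$ be $\mathcal N(z_j,\rho_j^2I/n)$ conditioned on $K_j^{\eta_j}\cap B_j$. Define $W_j=\mu_j(K_{j+1}^{\eta_j})^{1/n}$ for a shrinking stage, and $W_j=1$ for an expanding stage.

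**Lemma 4.** *On every trajectory, $\prod_{j<J}W_j\ge16^{-J}/(12\lambda^2)$ for all $J\ge0$.*

*Proof.* Put $V_j=\mathrm{vol}(K_j^{\eta_j}\cap B_j)^{1/n}/\rho_j$.

In a shrinking stage, $B_{j+1}\subseteq B_j$ and $K_{j+1}^{\eta_{j+1}}\subseteq K_{j+1}^{\eta_j}$. The Gaussian density varies by a factor at most $e^{n/2}$ over $B_j$. Hence $V_{j+1}\le2\sqrt e\,W_jV_j$.

In an expanding stage, $B_{j+1}\subseteq B(z_j,5\Delta_j)$. The homothety with center $z_j\in K_j$ and ratio $\rho_j/(5\Delta_j)<1$ maps $K_{j+1}^{\eta_{j+1}}\cap B_{j+1}$ into $K_j^{\eta_j}\cap B_j$. Hence $V_{j+1}\le\frac54V_j$.

It follows that $V_J\le4^JV_0\prod_{j<J}W_j$.

In the other direction, $K_J^{\eta_J}\cap B_J$ contains $Y\cap B(z_J,\eta_J)$. By (5), the latter set contains the image of $Y\cap B_0$ under the homothety with center $z_J$ and ratio $\eta_J/(2D_0+\rho_0)$. Thus
$$\frac{V_J}{V_0}\ge\frac{\eta_J}{2D_0+\rho_0}\cdot\frac{\rho_0}{\rho_J}\ge\frac{4^{-J}}{12\lambda^2}.$$
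Combining the two estimates proves the lemma. ∎

Call stage $j$ *faulty* if it is shrinking although $\rho_j\le D_j/2$. Put $j_0=\lceil\log_2(4\sqrt\kappa)\rceil$, and let $F_J$ count the faulty stages with $j_0\le j<J$.

**Lemma 5.** *If $T\ge3000\tau$, then $\mathsf E\,2^{20F_J}\le12\lambda^2\,32^J$.*

*Proof.* Let $f_j$ be the indicator that $j\ge j_0$ and stage $j$ is faulty. Fix $j\ge j_0$ and condition on a history $\mathcal F_j$ with $\rho_j\le D_j/2$. Every query $x\in B_j$ then has $D(x)\ge\rho_j$. By (5), Lemma 3 applies whenever the query is central.

Let $w_t$ be the $n$-th root of the fraction of the current Gaussian mass that survives round $t$. Put $w_t=0$ if that round is not executed. For $t\ge2$, its conditional mean given the earlier rounds is at most $1-1/(192\tau)$. In a shrinking stage all rounds are executed and $W_j=\prod_{t\le T}w_t$. Therefore
$$\mathsf E[f_jW_j\mid\mathcal F_j]\le\Big(1-\frac1{192\tau}\Big)^{T-1}\le2^{-20}.$$
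In all other cases $f_j=0$. Thus $\mathsf E[(2^{20}W_j)^{f_j}\mid\mathcal F_j]\le2$ for every $j$, and
$$\mathsf E\Big[2^{20F_J}\prod_{j<J}W_j^{f_j}\Big]\le2^J.$$
Since $W_j\le1$, Lemma 4 bounds the product from below by $16^{-J}/(12\lambda^2)$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $T\ge3000\tau$, with $\tau$ as in (2). After $J$ stages, which take at most $JT$ rounds, M-SCP satisfies*
$$\mathsf E\,\mathrm{dist}^2(z_J,X^*)\le2(\kappa\lambda)^{1/500}\;2^{-J/2000}\;\mathrm{dist}^2(z_0,X^*).$$
*In particular, for $T=\lceil3000\tau\rceil$ and $\varepsilon\in(0,1/2]$, the mean-square distance is at most $\varepsilon^2D_0^2$ after $O(\tau\log(\kappa\lambda/\varepsilon))$ rounds.*

*Proof.* Consider a trajectory with $D_J>0$, and put
$$u_j=\log_2\frac{4\rho_j}{D_j},\qquad u_j'=\log_2\frac{4\rho_{j+1}}{D_j},\qquad b_j=\log_2\frac{D_j}{D_{j+1}}\ge0.$$
Then $u_{j+1}=u_j'+b_j$. Each stage $j<J$ falls into one of four cases.

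1. It is shrinking and not faulty. Then $u_j>1$, so $|u_j'|=|u_j|-1$.
2. It is faulty. Then $|u_j'|\le|u_j|+1$.
3. It is expanding and $\Delta_j\le D_j/16$. Then $u_j+1<u_j'\le0$, so $|u_j'|\le|u_j|-1$.
4. It is expanding and $\Delta_j>D_j/16$. Then $0<u_j'\le4$, and (5) gives $b_j\ge-\frac12\log_2(1-\frac1{256})>\frac1{360}$. Hence $|u_j'|\le|u_j|-1+1800\,b_j$.

In every case,
$$|u_{j+1}|\le|u_j|-1+2\cdot\mathbf 1\{j\text{ is faulty}\}+2000\,b_j.$$
Summing and using $|u_0|\le\log_2(4\lambda)$ gives
$$J\le\log_2(4\lambda)+2(j_0+F_J)+2000\log_2(D_0/D_J).$$
Since $4^{j_0}\le64\kappa$, we obtain
$$D_J^2\le(256\kappa\lambda)^{1/1000}\,2^{(2F_J-J)/1000}\,D_0^2.$$
This inequality also holds when $D_J=0$. Lemma 5 and Jensen's inequality give
$$\mathsf E\,2^{F_J/500}\le(12\lambda^2)^{1/10000}\,2^{J/2000}.$$
The last two displays prove the theorem. ∎

Because $D_j$ is nonincreasing, Markov's inequality turns this into a probability bound valid for all later anchors at once.

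### B. Almost sure superlinear convergence

The first query of each stage was not needed above. Its role is to improve the asymptotic behavior. The next proof adapts the deterministic pigeonhole idea of Pang [12] to sampled constraints.

**Theorem 2.** *Let Assumptions 1–3 hold. For all $N,T\ge1$ and $\rho_0>0$, the anchors of M-SCP converge almost surely to a point $z_\infty\in X^*$, and*
$$\|z_j-z_\infty\|^{1/j}\to0\qquad\text{almost surely.}$$

*Proof.* The cuts at $z_j$ and Lemma 1 give $\mathsf E[\Delta_j^2\mid\mathcal F_j]\ge D_j^2/\kappa$. By (5), $D_j\to0$ almost surely. By (4), the anchors converge to some $z_\infty\in X^*$, and $t_j=\|z_j-z_\infty\|$ is nonincreasing with $D_j\le t_j\le2D_j$. Only trajectories with all $D_j>0$ need further argument. On them, put $v_j=(z_j-z_\infty)/t_j$.

For the first sample $\omega$ of stage $j$, let $d_j=d_\omega(z_j)$ and
$$\ell_j(y)=g^+_\omega(z_j)+\langle d_j,y-z_j\rangle.$$
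Its conditional mean is $\bar\ell_j(y)=G(z_j)+\langle\bar d_j,y-z_j\rangle$, where $\bar d_j=\mathsf E[d_j\mid\mathcal F_j]$. We have $\ell_j\le0$ on $K_{j+1}$, and $\bar\ell_j\le G$ on $Y$.

We first show that
$$0\le-\bar\ell_j(z_\infty)/t_j=\langle\bar d_j,v_j\rangle-G(z_j)/t_j\longrightarrow0.\tag{8}$$
Take any subsequence along which the bounded triple $(v_j,\bar d_j,G(z_j)/t_j)$ converges, say to $(v,\bar d,\zeta)$. Letting $j\to\infty$ along it in $G(z_i)\ge\bar\ell_j(z_i)$ gives $G(z_i)/t_i\ge\langle\bar d,v_i\rangle$. Letting $i\to\infty$ along it gives $\zeta\ge\langle\bar d,v\rangle$. This proves (8).

The point $z_\infty$ depends on future samples, so we control $\ell_j$ uniformly over its possible values. Fix $\xi\in(0,\theta/4)$. The compact convex set
$$Z_j=\Big\{y\in X^*\cap B(z_j,2D_j):\ -\bar\ell_j(y)\le\frac{\theta\xi M_gD_j}{2(n+1)}\Big\}$$
is determined by $\mathcal F_j$. By (8), it contains $z_\infty$ for all large $j$.

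Call stage $j$ *good* if $\ell_j(z_j)\ge\theta M_gD_j$ and $-\ell_j\le\xi M_gD_j$ on $Z_j$. By the Minkowski–Radon inequality, a nonnegative affine function on a nonempty compact convex set of dimension at most $n$ is at most $n+1$ times its value at the centroid. Apply this to $-\ell_j$ on $Z_j$, and then apply Markov's inequality. The second requirement fails with conditional probability at most $\theta/2$. By Lemma 1, each stage is thus good with conditional probability at least $\theta/2$. The strong law for bounded martingale differences shows that good stages have lower density at least $\theta/2$ almost surely.

Let $i$ be good with $z_\infty\in Z_i$, and let $j>i$ satisfy $\|v_j-v_i\|\le\theta/4$. We have
$$t_i\langle d_i,v_i\rangle=\ell_i(z_i)-\ell_i(z_\infty)\ge\theta M_gt_i/2,$$
so $\langle d_i,v_j\rangle\ge\theta M_g/4$. Consequently,
$$0\ge\ell_i(z_j)=\ell_i(z_\infty)+t_j\langle d_i,v_j\rangle\ge-\xi M_gt_i+\theta M_gt_j/4.$$
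This means that $t_j\le(4\xi/\theta)t_i$.

Partition the unit sphere into $Q$ sets of diameter at most $\theta/4$, where $Q$ does not depend on $\xi$. Every sufficiently late group of $Q+1$ successive good stages contains such a pair $i<j$. Hence
$$\limsup_{j\to\infty}t_j^{1/j}\le(4\xi/\theta)^{\theta/(2Q+2)}.$$
Let $\xi\to0$ along a sequence. ∎

### C. Related work

The minibatch rates in [1] and [3] are dimension-free and linear in the condition number. The other minibatch theorems of [1] replace $\mathcal L_N$ by a worst-batch constant $L_N$. For independent samples, taking expectations in the definition of $L_N$ shows that $L_N\ge\mathcal L_N$, so (1) is the strongest of those bounds. Renegar and Zhou [4] use the most violated constraint of the batch, with a different accuracy criterion. The accelerated minibatch rates of [14] require smoothness.

Two other lines of work lead to dimension-dependent estimates.

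- Cutting-plane methods can be fed with sampled constraints [11]. Under Assumption 3, a significant cut takes $O(1+\sqrt\kappa/N)$ rounds to find. A center-of-gravity method [10] needs about $n$ such cuts, up to logarithms.
- Gupta et al. [6] obtain regret $O(R\sqrt n)$ in the cutting-plane game on a ball of radius $R$. See also Sakaue [7], and [5] for nested convex body chasing. Averaging and restarting turn such a bound into about $\sqrt{n\kappa}$ rounds. We therefore do not claim the order $\sqrt{n\kappa}$ at $N=1$ as new.

The table lists these estimates for $\kappa\ge n$, without constants or logarithms. The middle rows are our translations to the present setting.

| Approach | Rounds | $\kappa=\kappa_G=n^3,\ L=1,\ N=n$ |
|---|---|---|
| Extrapolated Polyak steps [1] | $\kappa/N+L\kappa$ | $n^3$ |
| Restarted regret bound [6] | $\sqrt{n\kappa}$ | $n^2$ |
| Center of gravity with sampled cuts | $n\sqrt\kappa/N+n$ | $n^{3/2}$ |
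| Theorem 1 | $\sqrt{n\kappa}/N+\min\{n,\kappa_G\}$ | $n$ |

Several ingredients are borrowed. The Gaussian-weighted centroid of an enlarged body, with weighted volume as a potential, comes from Bubeck, Klartag, Lee, Li and Sellke [5]. Sampled centroids come from Bertsimas and Vempala [10]. Projection onto accumulated cuts goes back to Polyak [18]. Deterministic superlinear methods based on stored cuts appear in [12] and [13], and (8) is a form of the semismoothness property used in [13].

The new steps are the batch estimate of Lemma 3, the accounting of volume across stages, and the treatment of the random limit point in Theorem 2.

## IV. Centroid-projection method with adaptive stage length

Theorem 1 needs an upper bound on $\tau$, and its estimate depends on the initial guess $\rho_0$. We remove both requirements by doubling $T$ whenever the radii decay too slowly.

> **Algorithm A-M-SCP**
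>
> Choose $x_0\in Y$ and put $z=x_0$. In run $i=0,1,\dots$, let $T=2^i$.
>
> 1. Spend $T$ rounds at $z$, and let $\rho_0$ be the largest depth observed. If $\rho_0=0$, go to the next run.
> 2. Start M-SCP afresh with inputs $(z,\rho_0,T)$. At the first $j$ for which
> $$\rho_j>\bar\rho_j:=(NT)^2\,2^{-j/8000}\rho_0,$$
> set $z=z_j$ and go to the next run.

The current output is always the latest anchor. Its distance to $X^*$ never increases.

### A. Convergence analysis for adaptive stage length

**Theorem 3.** *Let Assumptions 1–3 hold and let $\varepsilon\in(0,1/2]$. The expected number of rounds until the output of A-M-SCP is within distance $\varepsilon D(x_0)$ of $X^*$ is at most*
$$C\,\tau\log(N\kappa/\varepsilon),$$
*where $C$ is a universal constant.*

*Proof.* Let $i_*$ be the least integer with $2^{i_*}\ge3000\tau$. We first show that a run $i\ge i_*$ started at an infeasible point ends with conditional probability at most $1/4$. Below, $D_j$ and $\rho_j$ refer to the run under consideration.

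By Lemma 1, $NT\ge3000\sqrt\kappa$. Hence $\theta D_0\le\rho_0\le D_0$, except with probability at most $(1-\theta)^{NT}\le e^{-1500}$. Condition on such a value of $\rho_0$, so that $\lambda\le2\sqrt\kappa$.

The radius can first exceed its threshold only after an expanding stage. This requires $4D_j>\bar\rho_{j+1}$ for some $j$. By Theorem 1 and Markov's inequality, that event has probability at most
$$\sum_{j\ge0}\frac{32\,(2\kappa^{3/2})^{1/500}\,2^{-j/2000}}{(NT)^4\,\theta^2\,2^{-(j+1)/4000}}\le\frac{256\kappa^2}{(NT)^4}\sum_{j\ge0}2^{-j/4000}<\frac18.$$
This proves the claim. Thus run $i$ is started at an infeasible point with probability at most $4^{-(i-i_*)^+}$.

Now consider any run $i$, and count only rounds in which the anchor is farther than $\varepsilon D(x_0)$ from $X^*$. Let $J_i$ be the least integer with
$$(N2^i)^2\,2^{-J_i/8000}\le\theta\varepsilon/4.$$
Then $J_i=O(i+\log(N\kappa/\varepsilon))$. Since $\rho_0\le D(x_0)$, every counted stage $j\ge J_i$ has $\rho_j\le\bar\rho_j\le\theta D_j/4$.

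In such a stage, a cut of depth at least $\theta D(x)$ at a query $x\in B_j$ forces
$$\mathrm{dist}(z_j,K)\ge\theta(D_j-\rho_j)-\rho_j\ge\theta D_j/2\ge2\bar\rho_j.$$
This ends both the stage and the run. By Lemma 1 and (3), each round produces such a cut with conditional probability at least $1/(1+2\sqrt\kappa/N)\ge1/(2\tau)$.

Run $i$ therefore contributes at most $2^i(J_i+1)+2\tau$ counted rounds in conditional expectation. The expected total is at most
$$\sum_{i\ge0}4^{-(i-i_*)^+}\big(2^i(J_i+1)+2\tau\big)=O\big(\tau\log(N\kappa/\varepsilon)\big),$$
because $2^{i_*}<6000\tau\le12000\kappa$. ∎

### B. How much can minibatching help?

We now show that both terms of $\tau_1$ are necessary. The proof uses two standard types of instance. The first consists of random linear equations, as in lower bounds for interpolation problems [15]. The second is a maximum of coordinates [16], analyzed by revealing bits as in [17].

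**Theorem 4.** *Let $n,N\ge1$, $\bar\kappa\ge2$ and $1\le\bar\kappa_G\le\bar\kappa$. Consider a randomized method that accesses the problem only through the oracle and returns $\hat x$ after $k$ rounds. Suppose that $\mathsf E\,D(\hat x)^2\le\frac12D(0)^2$ on every instance satisfying Assumptions 1–3 with $Y=\mathbb R^n$, $\kappa\le\bar\kappa$ and $\kappa_G\le\bar\kappa_G$. Then*
$$k\ge\frac1{14}\left(\frac{\sqrt{\bar\kappa\min\{n,\bar\kappa\}}}N+\min\{n,\bar\kappa_G\}\right).$$

*Proof.* In both constructions, $x'$ denotes the first $p$ coordinates of $x$. We will have $M_g=1$ and $D(x)=\|x'-x^*\|$ for a random $x^*\in\mathbb R^p$.

*The first term.* Let $p=\min\{n,\lfloor\bar\kappa/2\rfloor\}$ and $q=\sqrt{2p/\bar\kappa}\le1$. Draw $x^*$ uniformly from the unit sphere. With probability $q$, a sampled constraint function is $|\langle a,x'-x^*\rangle|$, where $a$ is uniform on the unit sphere. Otherwise it is identically zero.

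Then $G=q\,c_pD$, where $c_p=\mathsf E|a_1|$. Comparison with a standard Gaussian vector gives $c_p\ge\sqrt{2/(\pi p)}\ge1/\sqrt{2p}$. With $c=(qc_p)^{-2}$, we get $\kappa\le\bar\kappa$ and $\kappa_G=1$.

Let $U$ be the span of the vectors $a$ drawn in $k$ rounds. Given these samples and the internal randomness of the method, the output depends on $x^*$ only through $\Pi_U[x^*]$. Reflection across $U$ preserves the law of $x^*$. Hence
$$\mathsf E\,D(\hat x)^2\ge\mathsf E\|\Pi_{U^\perp}[x^*]\|^2=1-\frac{\mathsf E\dim U}p\ge1-\frac{qNk}p.$$
Since $D(0)=1$ and $p\ge\min\{n,\bar\kappa\}/4$, we obtain
$$k\ge\frac p{2qN}\ge\frac{\sqrt{\bar\kappa\min\{n,\bar\kappa\}}}{6N}.$$

*The second term.* Let $p=\min\{n,\lfloor\bar\kappa_G\rfloor\}$ and draw $x^*$ uniformly from $\{-1,1\}^p$. Use the single constraint function $\|x'-x^*\|_\infty$, for which $\kappa=\kappa_G=p$.

For a query $x$, list the pairs $(i,s)\in\{1,\dots,p\}\times\{-1,1\}$ by decreasing $|x_i-s|$, with a fixed rule for ties. The oracle finds the first pair with $x_i^*=s$. It returns $|x_i-s|$ and $\mathrm{sign}(x_i-s)e_i$ in all $N$ calls.

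Reveal to the method every coordinate inspected in this scan. Each coordinate inspected for the first time ends the scan with probability $1/2$. A round therefore reveals at most two new coordinates in expectation. The unrevealed coordinates remain independent uniform signs, so $\mathsf E\,D(\hat x)^2\ge p-2k$. Since $D(0)^2=p$, we get
$$k\ge p/4\ge\min\{n,\bar\kappa_G\}/8.$$
The two estimates together prove the theorem. ∎

Theorems 3 and 4 determine the worst-case number of rounds as a function of $(n,N,\kappa,\kappa_G)$, up to the factor $\log(N\kappa/\varepsilon)$. In this sense, the speedup from minibatching is linear up to the batch size
$$N_*=\frac{\sqrt{\kappa\min\{n,\kappa\}}}{\min\{n,\kappa_G\}},$$
and it saturates there. For $\kappa\ge n$, we have $N_*\ge\sqrt{\kappa/n}$ regardless of $L$. Thus the condition $L<1$, which (1) needs in order to gain from a batch, is unnecessary for ill-conditioned problems.

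## V. Conclusions

Querying Gaussian centroids of the accumulated cuts reduces the time constant for minibatch convex feasibility from order $\kappa/N+L\kappa$ to order $\tau$, with no additional assumption. The method can be run without problem constants, and its round complexity is optimal up to one logarithmic factor. It remains open to determine that factor exactly, and to reach the same number of rounds with cheaper iterations.
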